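# DESIGN POINTS THAT ARE OPTIMAL UP TO A DIMENSION-FREE FACTOR FOR HATS WITH BOUNDED REJECTION CONSTANT

Claude

*Autonomous unpublished manuscript*

Key Words: Random variate generation, transformed density rejection, optimal design points, log-concave measures, polytope approximation

## ABSTRACT

Transformed density rejection builds its hat from tangents at a number of design points. We ask how few points achieve a prescribed rejection constant $a$, without assuming smoothness, many points or a small dimension. Let the density on $\mathbf R^d$ be log-concave or, more generally, $T_c$-concave with $-1/(d+1)\le c\le1$. We prove that a design achieving $a$, in which no two points can be replaced by one, has at most $Ca^7$ times the least possible number of points. The constant $C$ is large but absolute.

For a log-concave density on a polyhedral domain and a finite list of candidate tangents, a randomized algorithm attains this factor. Its time is polynomial in the size of the input, including $d$, and in the inverse of the margin by which the full list meets the target. The theorem also removes the factor of the dimension from a quantitative Helly theorem for bounded volume ratios. Examples show that the factor must depend on $a$, and that for log-concave measures exchanges of bounded size cannot bring it close to one.

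## 1. INTRODUCTION

Automatic rejection algorithms construct a hat from tangents of a transformed density. They were introduced for univariate distributions in (8) and (10) and later carried over to random vectors, see (11) and (13). Every design point has to be stored and enlarges the decomposition of the domain. One therefore wants to reach a given rejection constant with as few points as possible.

Derflinger and Hörmann (5) solved this problem for smooth univariate densities in the limit of infinitely many points. The corresponding limit theory for smooth convex bodies is due to Gruber (9). Neither theory tells us whether a given finite design is good. In practice one tries to improve a design by exchanging points, as Martino and Louzada (15) do for $d=1$. But the volume below the hat is not a convex function of the design, so a local optimum could conceivably be far worse than the global one.

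General methods lose unbounded factors. Greedy selection needs a logarithmic factor more points to come within a tolerance of the optimal volume (17). For the related problem of nested polytopes, the methods of (2) and (3) lose a factor that grows with the dimension and with the number of facets. Known analyses of local search use the triangle inequality (12) or planarity (16), and neither is available here.

We show that, for a bounded rejection constant, every local optimum is within a bounded factor of the global one in the number of points. This holds for all $T_c$-concave densities with $-1/(d+1)\le c\le1$. The factor does not depend on the density, the number of points or the dimension, and the prescribed rejection constant is not exceeded.

The comparison of the cheapest deletion with the best insertion is taken from local search for facility location (12). The new ingredient is Theorem 1. It says that a polyhedron has a facet that is cheap to delete whenever it is close, in a log-concave measure, to a polyhedron with far fewer facets. The nearest earlier result known to us is that of Reisner, Schütt and Werner (19). They give a worst-case bound on the relative cost of dropping a facet, in terms of the dimension and the number of facets.

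Section 2 translates the design problem into one about halfspaces. Section 3 estimates the volumes of thin layers along the facets, and Section 4 uses them to prove the main theorem. Section 5 treats other variants and the Helly theorem, and Section 6 gives two lower bounds. Section 7 describes the algorithm.

## 2. TRANSFORMED DENSITY REJECTION (TDR) IN $d$ DIMENSIONS

Let $f$ be positive and integrable on an open convex set $\Omega\subset\mathbf R^d$. Put $T_0(y)=\log y$ and $T_c(y)=\operatorname{sign}(c)\,y^c$ for $c\ne0$. We assume that $T_c(f)$ is concave and $-1/(d+1)\le c\le1$. This includes $c=0$ for all $d$, and the usual choice $c=-1/2$ for $d=1$.

A design point $p$ comes with an affine function $\psi_p\ge T_c(f)$ that touches $T_c(f)$ at $p$. A finite set of design points has the hat $h=T_c^{-1}(\min_p\psi_p)$, taken to be infinite where $c<0$ and $\min_p\psi_p\ge0$. Its rejection constant is $\alpha=\int_\Omega h\big/\int_\Omega f$.

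The volume $\int_\Omega h$ is the measure of an intersection of halfspaces in $\mathbf R^{d+1}$, one for each design point:

- For $c=0$ use the density $e^t$ on $\Omega\times\mathbf R$ and the halfspaces $\{t\le\psi_p(x)\}$.
- For $0<c\le1$ use the density $t^{1/c-1}/c$ on $\Omega\times(0,\infty)$ and the same halfspaces.
- For $c=-1/k<0$ use the ratio-of-uniforms coordinates $x=v/u$ (cf. (11)). Take the density $ku^{k-d-1}$ on the cone $\{u>0,\ v/u\in\Omega\}$ and the halfspaces $\{-u\,\psi_p(v/u)\le1\}$.

In each case the claim follows by integrating out the last coordinate, using $dv=u^d\,dx$ in the third. All three densities are log-concave, the third because $k\ge d+1$.

From now on, $\nu$ is any measure on $\mathbf R^n$ with a log-concave density $\rho$. Its total mass may be infinite. Let $\mathcal H$ be a family of closed halfspaces, and assume that
$$K=\{\rho>0\}\cap\bigcap_{H\in\mathcal H}H$$
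has positive measure. A *design* is a finite list of members of $\mathcal H$. We use the same letter for the list and for its intersection. For TDR, $\mathcal H$ consists of the halfspaces of the admissible design points, and $\nu(K)\ge\int f$.

We need two classical facts. The first is Prékopa's inequality (18). For convex sets $E_i$ and positive weights $t_i$ with sum one,
$$\nu\Big(\sum_i t_iE_i\Big)\ge\prod_i\nu(E_i)^{t_i}.\tag{2.1}$$
The second is Grünbaum's inequality for log-concave measures (14). If $E$ is convex and $0<\nu(E)<\infty$, then every halfspace containing the $\nu$-centroid of $E$ contains at least the fraction $1/e$ of the measure of $E$.

## 3. THE VOLUMES OF THIN LAYERS

Let $P=\{\ell_1\le0,\dots,\ell_M\le0\}$, where the $\ell_j$ are non-constant affine functions, and let $0<V=\nu(P)<\infty$. Deleting the $j$-th halfspace gives the polyhedron $P_j$. The sets
$$R_j=P_j\setminus P=P_j\cap\{\ell_j>0\}$$
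are pairwise disjoint. We call $\nu(R_j)$ the *loss* of $j$.

Throughout this section $0<\varepsilon\le1/100$, $w>0$, and every loss is at least $w/\varepsilon$.

The function $s\mapsto\nu(P_j\cap\{\ell_j\le s\})$ is finite at $0$ and positive at some $s<0$. By (2.1) it is finite everywhere, and hence continuous. We can therefore multiply each $\ell_j$ by a positive constant so that
$$\nu(P_j\cap\{0<\ell_j\le1\})=w.\tag{3.1}$$
With this scaling we define the *inner layer* $I_j=P\cap\{\ell_j>-1\}$.

LEMMA 1: Fix $j$, and put $u_i=\nu(P_j\cap\{i-1<\ell_j\le i\})$ for integers $i$. Then $u_2\ge(1-\varepsilon)w$, and $u_i\le(1+7\varepsilon)w$ for $-5\le i\le0$. In particular $\nu(I_j)\le(1+7\varepsilon)w$.

Proof: By (2.1) the sequence $(u_i)$ is log-concave without internal zeros. As $u_1=w$ and the loss exceeds $w$, the ratio $r=u_2/u_1$ is positive. Hence $u_i\le wr^{i-1}$ for all $i$.

If $r<1-\varepsilon$, the loss $\sum_{i\ge1}u_i$ would be less than $w/\varepsilon$. So $r\ge1-\varepsilon$. For $-5\le i\le0$ this gives $u_i\le w(1-\varepsilon)^{-6}\le(1+7\varepsilon)w$. ∎

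LEMMA 2: Let $J$ be a non-empty set of indices, $r$ a positive integer, and $\lambda=r|J|w$. Then
$$\nu\big(P\cap\{\ell_j>-r\text{ for some }j\in J\}\big)\ge\frac{V\lambda}{V+\lambda}.$$

Proof: Let $E=P\cap\{\ell_j\le-r\text{ for all }j\in J\}$ and $s=r|J|$. We may assume $\nu(E)>0$. Form the Minkowski combination of $E$, with weight $1/(1+s)$, and the sets $P_j\cap\{\ell_j\le1\}$, $j\in J$, each with weight $r/(1+s)$.

On this combination $\ell_j\le(r-r)/(1+s)=0$ for $j\in J$, and the other constraints hold as well. So it lies in $P$. Now (2.1) and (3.1) give $V^{1+s}\ge\nu(E)(V+w)^s$, and thus
$$\nu(E)\le V(1+w/V)^{-s}\le\frac{V^2}{V+\lambda}.$$
Subtracting from $V$ proves the lemma. ∎

Next let $\Gamma$ be a set of $k$ indices with $kw\le\varepsilon V$. For $j\in\Gamma$ we define the *outer layer*
$$O_j=P_j\cap\{0<\ell_j\le1\}\cap\{\ell_i\le-3\text{ for all }i\in\Gamma,\ i\ne j\}.$$
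By (3.1), $\nu(O_j)\le w$. We show that keeping this distance from the other facets of $\Gamma$ costs little.

LEMMA 3: $\sum_{j\in\Gamma}\nu(O_j)\ge(1-87\varepsilon)kw$.

Proof: For $x\in P$ let $Z(x)$ be the number of $j\in\Gamma$ with $\ell_j(x)>-6$. Lemma 1 gives $\int_PZ\,d\nu\le6kw(1+7\varepsilon)$. Lemma 2 with $r=6$ gives $\nu(Z\ge1)\ge6kw(1-6\varepsilon)$. Therefore
$$\nu(Z\ge2)\le\int_PZ\,d\nu-\nu(Z\ge1)\le78\,\varepsilon kw.$$

Put $U_j=I_j\cap\{\ell_i\le-6\text{ for all }i\in\Gamma,\ i\ne j\}$. These sets cover the part of $\bigcup_{j\in\Gamma}I_j$ on which $Z=1$. By Lemma 2 with $r=1$, this union has measure at least $(1-\varepsilon)kw$. Hence
$$\sum_{j\in\Gamma}\nu(U_j)\ge(1-79\varepsilon)kw.$$

Let $B_j=P_j\cap\{1<\ell_j\le2\}$. Then $\frac12(U_j+B_j)\subset O_j$. By Lemma 1, $\nu(B_j)\ge(1-\varepsilon)w\ge\nu(U_j)-8\varepsilon w$. So (2.1) yields
$$\nu(O_j)\ge\min\{\nu(U_j),\nu(B_j)\}\ge\nu(U_j)-8\varepsilon w.$$
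Summing over $j$ completes the proof. ∎

The last lemma is the decisive one. A convex set cannot cover many outer layers without covering almost as much of the inner layers.

LEMMA 4: For every convex set $D$,
$$\sum_{j\in\Gamma}\nu(I_j\cap D)\ge\sum_{j\in\Gamma}\nu(O_j\cap D)-2w.$$

Proof: We use the following observation twice. Let $E$ be convex with $y=\nu(E\cap\{\ell_j\le0\})<\infty$ and $\nu(E\cap\{0<\ell_j\le1\})\ge x>0$. By (2.1), $y^2\ge(x+y)\,\nu(E\cap\{\ell_j\le-1\})$. Thus
$$\nu(E\cap\{-1<\ell_j\le0\})\ge\frac{xy}{x+y}.\tag{3.2}$$

Write $x_j=\nu(O_j\cap D)$ and $S=\sum_jx_j$, and let $x_*=x_{j^*}$ be the largest $x_j$. We may assume $S>0$ and disregard indices with $x_j=0$.

For $j\ne j^*$ put
$$E_j=D\cap P_j\cap\{\ell_i\le-1\text{ for all }i\in\Gamma,\ i\ne j\}.$$
Consider a midpoint of a point of $O_j\cap D$ and a point of $O_{j^*}\cap D$. It lies in $D$, and it satisfies $\ell_i\le(1-3)/2=-1$ for all $i\in\Gamma$ and $\ell_i\le0$ for $i\notin\Gamma$. So (2.1) gives
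$$\nu(E_j\cap\{\ell_j\le0\})\ge\sqrt{x_jx_*}\ge x_j.$$
By (3.2) the set $E_j\cap\{-1<\ell_j\le0\}$ has measure at least $x_j/2$. These sets are disjoint subsets of $D\cap P$. Hence
$$y:=\nu(D\cap P)\ge(S-x_*)/2.$$

Now apply (3.2) to $E=D\cap P_j$, for any $j\in\Gamma$:
$$\nu(I_j\cap D)\ge\frac{x_jy}{x_j+y}\ge x_j-\frac{x_jx_*}{x_*+y}.$$
Since $x_*+y\ge S/2$, the sum over $j$ is at least $S-2x_*\ge S-2w$. ∎

## 4. NON-ASYMPTOTIC OPTIMIZATION

We write $\triangle$ for the symmetric difference and put $C_0=2\cdot10^9$. We have not tried to make the constants small.

THEOREM 1: Let $\nu$ have a log-concave density on $\mathbf R^n$. Let $P$ be an intersection of $M$ closed halfspaces and $Q$ an intersection of at most $N$, where $N\ge1$. Assume $\nu(P)<\infty$ and $\nu(P\cap Q)>0$. Let $b$ be a positive integer with $\nu(P\triangle Q)\le b\,\nu(P\cap Q)$. If $M\ge C_0b^7N$, then some halfspace of $P$ has loss at most $\nu(P\triangle Q)/N$.

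Proof: Write $W=\nu(P\cap Q)$, $\Delta=\nu(P\setminus Q)$ and $V=W+\Delta$. Suppose the assertion is false. Then there is a $\delta>0$ with $\nu(P\triangle Q)\le\delta\le bW$ such that every loss is at least $\delta/N$. Set
$$q=1200\,b^2,\qquad\varepsilon=\frac1q,\qquad k=qN,\qquad w=\frac{\delta}{bq^2N}.$$
Every loss is at least $w/\varepsilon$, and $kw=\varepsilon\delta/b\le\varepsilon V$. So Section 3 applies to every group $\Gamma$ of $k$ indices.

The sets $R_j\cap Q$ are disjoint subsets of $Q\setminus P$. Hence at most $\delta/(\varepsilon w)=bq^3N$ of them have measure greater than $\varepsilon w$. As $bq^3+4b^2q^2\le C_0b^7$, we can choose a set $J$ of $4b^2q^2N$ indices with
$$\nu(R_j\cap Q)\le\varepsilon w\quad\text{for }j\in J.\tag{4.1}$$
Put $\lambda=|J|w=4b\delta$ and $I=\bigcup_{j\in J}I_j$. We estimate $\nu(I\cap Q)$ in two ways.

For the upper bound, split $J$ into groups of size $k$ and consider one group $\Gamma$. Write $Q=H_1\cap\dots\cap H_N$, with repetitions if necessary. The complement of $Q$ is the disjoint union of the $N$ convex sets $(H_1\cap\dots\cap H_{i-1})\setminus H_i$. We apply Lemma 4 to each of them, and then use Lemma 3, (4.1) and $N=\varepsilon k$:
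$$\sum_{j\in\Gamma}\nu(I_j\setminus Q)\ge\sum_{j\in\Gamma}\nu(O_j\setminus Q)-2Nw\ge(1-90\varepsilon)kw.$$
By Lemma 1 it follows that $\sum_{j\in\Gamma}\nu(I_j\cap Q)\le97\varepsilon kw$. Summing over the groups gives
$$\nu(I\cap Q)\le97\,\varepsilon\lambda.\tag{4.2}$$

For the lower bound we use Lemma 2 with $r=1$:
$$\nu(I\cap Q)\ge\frac{V\lambda}{V+\lambda}-\Delta=\frac{W\lambda-\Delta V}{V+\lambda}.$$
We have $V\le2bW$. Hence $\Delta V\le2b\delta W=W\lambda/2$ and $V+\lambda\le6b^2W$. So $\nu(I\cap Q)\ge\lambda/(12b^2)=100\,\varepsilon\lambda$, which contradicts (4.2). ∎

Log-concavity cannot be omitted. Place unit masses at the origin and at the $n$ unit vectors, and take $P=\{x_j\le0\text{ for all }j\}$ and $Q=\{\sum x_j\le1/2\}$. Then $P\triangle Q$ has no mass, yet all $n$ losses equal one.

We can now prove the main result. The competitor $Q$ in it need not be built from members of $\mathcal H$.

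THEOREM 2: There is an absolute constant $C$ with the following property. Let $\nu$, $\mathcal H$ and $K$ be as in Section 2, let $a\ge1$, and let $A\le a\,\nu(K)$ be finite. Let $Q\supset K$ be an intersection of $N\ge1$ arbitrary closed halfspaces with $\nu(Q)\le A$. Let $P$ be a design with $M\ge Ca^7N$ members and $\nu(P)\le A$.

(i) Two members of $P$ can be replaced by one member of $\mathcal H$ so that the measure is still at most $A$. If $\mathcal H$ has $m<\infty$ members, the new measure can be made at most $A-(A-\nu(K))/(2m)$.

(ii) If $\nu(Q)<\nu(P)$, then exchanging one member of $P$ for a suitable member of $\mathcal H$ strictly decreases the measure.

Proof: Put $\Delta=\nu(P\setminus Q)$ and $\sigma=A-\nu(P)$. We first find an $H\in\mathcal H$ whose *gain* $\gamma=\nu(P\setminus H)$ satisfies
$$\gamma\ge\Delta/(eN).\tag{4.3}$$
This is trivial for $\Delta=0$. Otherwise some halfspace $H'$ of $Q$ has $\nu(P\setminus H')\ge\Delta/N$. The centroid of $P\setminus H'$ lies in $\{\rho>0\}$ and outside $H'\supset K$. It therefore lies outside some $H\in\mathcal H$, and Grünbaum's inequality gives (4.3).

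If $\mathcal H$ is finite we take a member of largest gain. Then we also have $m\gamma\ge\nu(P)-\nu(K)$, and so
$$\gamma+\sigma\ge(A-\nu(K))/m.\tag{4.4}$$

Let $\delta=\nu(P\triangle Q)$. Then $\delta\le2A\le2a\,\nu(K)$, and by (4.3)
$$\delta=2\Delta+\nu(Q)-\nu(P)\le2\Delta+\sigma\le6N(\gamma+\sigma).$$

Take $b=\lceil4a\rceil\le5a$ and $C=37\cdot5^7C_0$, so that $M-1\ge C_0b^7\cdot36N$. By Theorem 1, with $36N$ in place of $N$, we can delete a member of $P$ with loss at most $\delta/(36N)$. The resulting polyhedron $P'$ satisfies $\nu(P'\triangle Q)\le2\delta\le b\,\nu(P'\cap Q)$. So we can delete a second member with loss at most $2\delta/(36N)$.

The two losses add up to at most $(\gamma+\sigma)/2$. Inserting $H$ afterwards removes measure at least $\gamma$. The new measure is thus at most
$$\nu(P)+\frac{\gamma+\sigma}2-\gamma=A-\frac{\gamma+\sigma}2.$$
Together with (4.4) this proves (i).

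For (ii) take $A=\nu(P)$. Then $\sigma=0$, and $\gamma>0$ by (4.3). Omitting the second deletion can only lower the final measure. ∎

For TDR we take $A=a\int f$ and obtain the following statement.

COROLLARY: Let $f$ be a $T_c$-concave density on $\Omega\subset\mathbf R^d$ with $-1/(d+1)\le c\le1$. Let design points be taken from an arbitrary admissible set, for example $\Omega$ itself or a grid.

(i) Suppose a design has rejection constant at most $a$, and no two of its points can be replaced by one without exceeding $a$. Then it has fewer than $Ca^7$ times as many points as any design with rejection constant at most $a$.

(ii) Suppose a design with $M$ points has rejection constant $\alpha<\infty$ and is not improved by exchanging a single point. Then no design with at most $M/(C\alpha^7)$ points has a smaller rejection constant.

## 5. OTHER VARIANTS

Often a density has the form $f=f_0e^{\psi}$, where $f_0$ is a known log-concave factor such as a normal prior. One may then keep $f_0$ and replace only the concave function $\psi$ by the minimum of its tangents. The Corollary remains valid, since $f_0(x)e^t$ is log-concave.

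The concavity of $T_c(f)$ was used only to guarantee that tangents are majorants. So the Corollary also holds for an arbitrary density on $\Omega$, if the hats are built from any given family of affine majorants of $T_c(f)$.

For Lebesgue measure, Theorem 2 is a statement about circumscribed polytopes. It has the following consequence.

THEOREM 3: Let the intersection $K$ of a finite family of closed convex sets in $\mathbf R^n$ be bounded and of positive volume. Suppose $K$ lies in a polytope $Q$ with $N$ facets and $\operatorname{vol}Q\le a\operatorname{vol}K$. Then there are at most $Ca^7N$ members of the family whose intersection has volume at most $a\operatorname{vol}K$.

Proof: Let $\mathcal H$ consist of all closed halfspaces that contain at least one member of the family. Their intersection is $K$, and a countable subfamily has the same intersection. So there are designs decreasing to $K$. By compactness they eventually miss a large sphere around $K$, and are then bounded by convexity.

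Hence for every $a'>a$ some design has volume at most $A=a'\operatorname{vol}K$. Repeated use of Theorem 2(i) reduces it to fewer than $Ca'^7N$ halfspaces. We replace each of these by a member of the family contained in it. There are only finitely many subfamilies, so we may let $a'$ decrease to $a$. ∎

De Loera, La Haye, Rolnick and Soberón (4) proved such a theorem with $nN$ members, where $N$ is the number of facets needed in the worst case. They also noted that $N$ members can be necessary. For bounded $a$, Theorem 3 closes this gap up to a constant, and its upper bound holds for each $K$ individually.

## 6. LIMITS OF THE EXCHANGE METHOD

We first show that the factor in Theorem 2 must depend on $a$. Let $M=k^2$ and $N=5k$. Let $\nu$ be the product of Lebesgue measure on
$$\Big\{x\in\mathbf R^M:\ x_j\ge-1\text{ for all }j,\ \sum_j\max(x_j,0)\le1\Big\}$$
and the uniform distribution of $y$ on $[-2,1]^N$. Let $\mathcal H$ consist of the halfspaces $\{x_j\le0\}$, which form the design $P$, and the halfspaces $\{y_i\le0\}$, which form $Q$.

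Then $\nu(P)=1$, and exchanging a member of $P$ for one of $Q$ gives the measure $4/3$. Nevertheless
$$\nu(Q)=\Big(\frac23\Big)^{5k}\sum_r\binom Mr\frac1{r!}\le\Big(\frac23\Big)^{5k}e^{2k}<1.$$
Here $a=\nu(P)/\nu(K)=(3/2)^{5k}$ and $M/N=k/5>(\log a)/11$. So the factor $Ca^7$ cannot be replaced by $(\log a)/11$.

One might hope that for $a$ near one, exchanging more points at a time drives the factor to one. This fails when the dimension is unrestricted.

THEOREM 4: There is an absolute constant $\theta_0>0$ with the following property. For every integer $t\ge1$ and every $a>1$ there are a dimension $n$, a finite family $\mathcal H$ and a design $P$ with $M$ members such that, for the standard normal distribution $\nu$ on $\mathbf R^n$:

- $\nu(P)<a\,\nu(K)$;
- every exchange of between one and $t$ members of $P$ for equally many other members increases the measure;
- some design with at most $(1-\theta_0)M$ members has smaller measure than $P$.

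Proof: We use the mod 2 homology cover of a graph and its embedding into a cube, as in (1). By (7) there are cubic graphs $G$ of arbitrarily large girth $g$ whose number $n$ of edges satisfies $g\ge(\log n)/10$. Take $g>2t$ and fix a vertex $v_0$.

Let $\mathcal Z$ consist of the edge sets $z$ whose set of vertices of odd degree is $\{v_0\}\triangle\{v(z)\}$ for some vertex $v(z)$. The distance of $z$ and $z'$ is $|z\triangle z'|$. Each $z$ has exactly three neighbours at distance one, obtained by switching an edge at $v(z)$. The resulting graph is bipartite by the parity of $|z|$, with $M$ even and $M$ odd vertices. Its cycles project to closed non-backtracking walks in $G$, so its girth is at least $g$.

The set $z\triangle z'$ splits into a possibly empty path starting at $v(z)$ and a number of cycles. There are at most $3^i$ such paths of length $i$. There are at most $n2^i\le(2e^{10})^i$ cycles of length $i\ge g$. A total length $r$ can be split in at most $2^r$ ways. So at most $B^r$ elements of $\mathcal Z$ have distance $r$ from $z$, where $B=4e^{10}$.

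Let $y_z$ be the unit vector with coordinates $n^{-1/2}$ on $z$ and $-n^{-1/2}$ elsewhere, and put $X_z=\langle y_z,x\rangle$. Let $\bar\Phi$ be the normal tail function. For a constant $L$ to be chosen, put $\tau=\sqrt{Ln}$ and $p=\bar\Phi(\tau)$.

At distance $r$ the sum $X_z+X_{z'}$ has variance $4(1-r/n)$. As $e^{s^2/2}\bar\Phi(s)$ is decreasing,
$$\nu(X_z>\tau,\ X_{z'}>\tau)\le\nu(X_z+X_{z'}>2\tau)\le p\,e^{-Lr/2}.$$
At distance one the correlation is $1-2/n$. Conditioning on $X_z$ gives, for $n\ge6$,
$$\nu(X_z>\tau,\ X_{z'}>\tau)\ge p\,\bar\Phi\Big(\sqrt{L/(1-1/n)}\Big)\ge4\theta p,\qquad\theta:=\tfrac14\bar\Phi\big(\sqrt{1.2L}\big).$$
The sum $\zeta=\sum_{r\ge2}B^re^{-Lr/2}$ is $O(e^{-L})$ for large $L$, whereas $\theta$ is of order $e^{-0.6L}/\sqrt L$. We fix $L\ge2$ so that $\zeta\le\theta/4$.

For odd $z$ define the cap $D_z=\{X_z>\tau\}$. For even $z$ raise the threshold until the cap has measure $(1-\theta)p$. Neighbouring caps then overlap in measure at least $3\theta p$. The overlaps of a cap with all its non-neighbours add up to at most $\zeta p$.

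Let $\mathcal H$ consist of the complements of all caps, and $P$ of the complements of the even ones. All caps together have measure at most $2^ne^{-Ln/2}$. This gives the first assertion for large $n$.

Now exchange $s$ even caps for $s$ odd ones, where $1\le s\le t$. The deletions uncover measure at least $s(1-\theta-\zeta)p$. The $2s$ vertices involved span a forest, so more than $s$ of the $3s$ edges at the new caps lead to even caps that are retained. By Bonferroni's inequality the insertions cover new measure at most $s(1-3\theta+3\zeta)p$. This is less than was uncovered, which proves the second assertion.

Finally, any $\lceil(1-\theta/2)M\rceil$ odd caps cover measure at least $(1-\theta/2)(1-\zeta)Mp>(1-\theta)Mp$. This is more than all even caps cover. For large $g$ the third assertion follows with $\theta_0=\theta/3$. ∎

Both examples arise from the first variant of Section 5. Write the halfspaces as $\{\ell\le0\}$, and take $f_0=\rho$ and $\psi=\min(0,\min_\ell(-s\ell))$. As $s\to\infty$, the hat volume of a design containing the constant piece tends to the measure of the corresponding polyhedron. All other hat volumes tend to infinity. The finitely many strict inequalities therefore persist for large $s$, with one additional point in each design.

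## 7. CALCULATING THE POINTS

### 7.1 The Algorithm Using Approximate Volumes

Let $\mathcal H$ have $m<\infty$ members. Assume that the prescribed volume $A$ satisfies
$$(1+\beta)\,\nu(K)\le A\le a\,\nu(K)<\infty\tag{7.1}$$
for a known margin $\beta\in(0,1]$. Put $\eta=\beta/(8m)$. We need a routine that estimates $\nu(P)/A$ for any design $P$ with relative error at most $\eta$, and reports when it is infinite.

1. Start with the design consisting of all $m$ candidates.
2. Compute the estimate for every design obtained by deleting two members and inserting one candidate, which may be one of the deleted two.
3. If some estimate is at most $1-\eta$, move to that design and return to Step 2. Otherwise stop.

THEOREM 5: Under (7.1) the algorithm stops after at most $m^4$ estimates and returns a design $P$ with $\nu(P)\le A$. If some intersection of $N\ge1$ arbitrary closed halfspaces contains $K$ and has measure at most $A$, then $P$ has fewer than $Ca^7N$ members.

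Proof: Each round uses at most $m^3$ estimates, and each move shortens the design. The initial design has measure $\nu(K)\le A$. An estimate of at most $1-\eta$ implies $\nu(P)\le A$.

Suppose the current design has at least $Ca^7N$ members. By (7.1), $A-\nu(K)\ge\beta A/2$. So Theorem 2(i) provides a move to a design of measure at most $(1-2\eta)A$. Its estimate is at most $(1+\eta)(1-2\eta)\le1-\eta$, so the algorithm does not stop. ∎

### 7.2 Running Time

Dyer, Frieze and Kannan (6) showed that the volume of a rational polytope can be estimated with relative error $\eta$ and failure probability $\pi$ in time polynomial in the input length, $1/\eta$ and $\log(1/\pi)$.

This also supplies the routine for TDR with $c=0$, when $\Omega$ is the interior of a rational polyhedron (possibly $\mathbf R^d$) and the candidate tangents have rational coefficients. Let $\tilde P=P\cap(\bar\Omega\times\mathbf R)$. Linear programming decides whether $\nu(P)$ is finite, and in that case finds the largest value $t_0$ of $t$ on $\tilde P$. Then
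$$\nu(P)=e^{t_0}\int_0^\infty e^{-r}v(r)\,dr,\qquad v(r)=\operatorname{vol}\big(\tilde P\cap\{t\ge t_0-r\}\big).$$
The function $v$ is increasing, and $v(r)/r^{d+1}$ is non-increasing by convexity. So a Riemann sum with step of order $\eta$, over a range of order $d+\log(1/\eta)$, has the required accuracy.

Hence, with probability at least $0.99$, the algorithm meets the guarantee of Theorem 5 in time polynomial in the input length and $1/\beta$. We note three cases.

- For a log-concave density as above, the result is within the factor $Ca^7$ of the best selection from the candidate list.
- If $\log f$ is the minimum of $m$ given affine functions and these are the candidates, then $K$ is the region below $\log f$. The result is then within this factor of the best of all designs.
- Let $K$ be a polytope of positive volume given by rational inequalities, and let $0<\beta\le1$. The algorithm selects inequalities that define a polytope of volume at most $(1+\beta)\operatorname{vol}K$. Their number is within an absolute factor of the least number of facets of any polytope of at most that volume containing $K$.

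We claim no running time for a continuum of candidates, and we have not carried out numerical experiments.

## 8. CONCLUSIONS

For $T_c$-concave densities with $-1/(d+1)\le c\le1$ and a bounded rejection constant, a purely local condition guarantees that the number of design points is optimal up to a constant factor. The factor is the same in every dimension, and no smoothness is needed. For log-concave densities on polyhedral domains and a finite candidate list, it is attained in randomized time polynomial in the input and the inverse margin.

The constant given by our proof is far too large for numerical use, and its true value is open. So is the growth in $a$, which lies between $\log a$ and $a^7$. The second criterion of (5), the volume between hat and squeeze, is not covered by our argument.

## BIBLIOGRAPHY

(1) Arzhantseva, G.; Guentner, E.; Špakula, J. Coarse non-amenability and coarse embeddings. Geometric and Functional Analysis **2012**, *22*, 22–36.

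(2) Brönnimann, H.; Goodrich, M. T. Almost optimal set covers in finite VC-dimension. Discrete and Computational Geometry **1995**, *14*, 463–479.

(3) Clarkson, K. L. Algorithms for polytope covering and approximation. *Algorithms and Data Structures*, Lecture Notes in Computer Science 709, **1993**, pp. 246–252.

(4) De Loera, J. A.; La Haye, R. N.; Rolnick, D.; Soberón, P. Quantitative combinatorial geometry for continuous parameters. Discrete and Computational Geometry **2017**, *57*, 318–334.

(5) Derflinger, G.; Hörmann, W. Asymptotically optimal design points for rejection algorithms. Communications in Statistics – Simulation and Computation **2005**, *34*, 879–893.

(6) Dyer, M.; Frieze, A.; Kannan, R. A random polynomial-time algorithm for approximating the volume of convex bodies. Journal of the ACM **1991**, *38*, 1–17.

(7) Erdős, P.; Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg **1963**, *12*, 251–257.

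(8) Gilks, W. R.; Wild, P. Adaptive rejection sampling for Gibbs sampling. Applied Statistics **1992**, *41*, 337–348.

(9) Gruber, P. M. Asymptotic estimates for best and stepwise approximation of convex bodies II. Forum Mathematicum **1993**, *5*, 521–538.

(10) Hörmann, W. A rejection technique for sampling from T-concave distributions. ACM Transactions on Mathematical Software **1995**, *21*, 182–193.

(11) Hörmann, W.; Leydold, J.; Derflinger, G. *Automatic Nonuniform Random Variate Generation*, Springer-Verlag, Berlin Heidelberg, **2004**.

(12) Korupolu, M. R.; Plaxton, C. G.; Rajaraman, R. Analysis of a local search heuristic for facility location problems. Journal of Algorithms **2000**, *37*, 146–188.

(13) Leydold, J.; Hörmann, W. A sweep-plane algorithm for generating random tuples in simple polytopes. Mathematics of Computation **1998**, *67*, 1617–1635.

(14) Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms **2007**, *30*, 307–358.

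(15) Martino, L.; Louzada, F. Adaptive rejection sampling with fixed number of nodes. arXiv:1509.07985, **2015**.

(16) Mustafa, N. H.; Ray, S. Improved results on geometric hitting set problems. Discrete and Computational Geometry **2010**, *44*, 883–895.

(17) Nemhauser, G. L.; Wolsey, L. A.; Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **1978**, *14*, 265–294.

(18) Prékopa, A. Logarithmic concave measures with application to stochastic programming. Acta Scientiarum Mathematicarum (Szeged) **1971**, *32*, 301–316.

(19) Reisner, S.; Schütt, C.; Werner, E. Dropping a vertex or a facet from a convex polytope. Forum Mathematicum **2001**, *13*, 359–378.
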